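\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem*{inftheorem}{``Theorem''}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\fa}{f_{\mathrm a}}
\newcommand{\fh}{f_{\mathrm h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Depth Threshold for the Consistency of\\ Deep Gaussian Process Priors in Darcy's Problem}
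\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abraham and Deo proved posterior contraction rates in Darcy's problem for a deep Gaussian process (DGP) prior with two safeguards. Every layer is conditioned to lie in a H\"older ball of radius $M$, and a composition graph with $m$ nodes is down-weighted by $e^{-\psi(m)}$, where $\psi(m)=e^{e^m}$. We determine how far these can be relaxed, in dimension $d\geq2$ and for the version of the prior with no cutoff at the boundary. If $m^{-1}\log\psi(m)\to\infty$, then for large finite $M$ the rates survive up to a factor $n^{o(1)}$. For any other $\psi$ and all large $M$, and for every $\psi$ once the H\"older conditioning is dropped, the posterior is inconsistent at a smooth, compactly supported parameter, for a suitable smooth convex domain and smooth positive source. The cause is homogenisation: a rapidly oscillating function of one variable explains the data as well as the truth does, at a lower prior cost. We also show that any prior on the ball which gives enough mass to such functions, and does not depend on the source, is inconsistent for some source and parameter. This applies to plain Whittle-Mat\'ern DGPs of large fixed smoothness and depth, and to ReLU networks with Gaussian weights and geometric depth.
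\end{abstract}

\tableofcontents

\section{Introduction}

Deep Gaussian processes (DGPs) are built by composing independent Gaussian processes \cite{DL}. Finocchio and Schmidt-Hieber \cite{FS} showed that, as priors in regression, they can adapt to an unknown compositional structure. Abraham and Deo \cite{AD} extended this theory to nonlinear inverse problems. Their leading example is \emph{Darcy's problem}, in which a diffusivity $f_\theta=K_{\min}+e^\theta$ is to be found from the solution $u=\G(\theta)$ of
\begin{equation}\label{eq:darcy}
\nabla\cdot(f_\theta\nabla u)=g\quad\text{on }\OO,\qquad u=0\quad\text{on }\partial\OO.
\end{equation}
The domain $\OO\subset\R^d$, the source $g>0$ and the constant $K_{\min}>0$ are known. The data $D_n=(Y_i,X_i)_{i=1}^n$ are
\begin{equation}\label{eq:model}
Y_i=\G(\theta)(X_i)+\xi_i,\qquad X_i\sim\mathrm{Uniform}(\OO),\quad \xi_i\sim N(0,1),
\end{equation}
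with all $X_i,\xi_i$ independent. See \cite{GN,Nickl} for the theory of Gaussian priors in this model.

The prior of \cite{AD} contains two safeguards, both modelled on \cite{FS}. First, each layer is conditioned to lie in a $C^\beta$-ball of large radius $M$. Second, the weight of a composition graph with $m$ nodes is multiplied by $e^{-\psi(m)}$, where $\psi(m)=e^{e^m}$. Both look like conveniences of proof. A given layer meets the H\"older constraint with probability exponentially close to one \cite[(3.4)]{AD}, and the factor $e^{-\psi(m)}$ is below $10^{-700}$ already for $m=2$. In regression, Castillo and Randrianarisoa \cite{CR} obtain near-optimal rates for tempered DGP posteriors with neither safeguard. In Darcy's problem, Giordano and Szab\'o \cite{GS} obtain adaptive rates with a merely geometric hyperprior on the length of a Gaussian series.

We show that in Darcy's problem both safeguards are needed for consistency itself, and we find the exact growth condition on $\psi$. Write $\Pi^{M,\psi}$ for the prior with radius $M$ and penalty $\psi$, as defined in Section~\ref{sec:prior}. We use no cutoff at the boundary of $\OO$; see Remark~\ref{rem:cutoff}.

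\begin{inftheorem}
Let $d\geq2$. If $m^{-1}\log\psi(m)\to\infty$, then for all large finite $M$ the posterior of $\Pi^{M,\psi}$ attains the rates of \cite{AD} up to a factor $n^{o(1)}$.

Conversely, there are a smooth convex domain $\OO$, a smooth source $g>0$, a parameter $\theta^*\in C_c^\infty(\OO)$ and $c>0$ such that
$$\limsup_{n\to\infty}E_{\theta^*}\Pi^{M,\psi}\big(\theta:\|\theta-\theta^*\|_{L^2}>c\mid D_n\big)=1$$
for every other $\psi$ and all large $M$, and for every $\psi$ when $M=\infty$.
\end{inftheorem}

The precise statements are Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:iff}. Thus $e^{e^m}$ may be replaced by $m!$, but not by $e^m$. In particular, a geometric or Poisson law on the depth is not enough.

The failure comes from homogenisation. A rapidly oscillating diffusivity $f(x_1)$, called a \emph{laminate}, acts on $u$ like a constant anisotropic matrix. We construct smooth scalar diffusivities, depending on several variables, which give exactly the same solution as this matrix. A chain of $k$ univariate layers can oscillate at a frequency exponential in $k$, so a depth of order $\log n$ produces a laminate too fine for the data to detect. If the prior can afford this depth, the laminate is cheaper than any structure containing a multivariate layer. The posterior then concentrates on functions of a single coordinate, while still predicting $u$ consistently.

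The phenomenon does not depend on the hyperprior of \cite{AD}. Theorem~\ref{thm:general} shows that \emph{any} prior on the ball which gives enough mass to fine laminates, and is chosen without reference to $g$, is inconsistent for some source and parameter. It covers DGPs with no rescaling, conditioning or structure selection, provided their smoothness and depth are large enough.

That homogenisation obstructs coefficient identification is an old observation, going back to Murat \cite{Murat} and Kohn and Vogelius \cite{KV}. The closest result we know is Rondi's example \cite{Rondi} of unregularised reconstructions in Calder\'on's problem which do not converge to the true conductivity. These works exhibit wrong coefficients that fit the data, and the task here is to prove that a posterior distribution prefers them. Posterior inconsistency of other kinds is classical \cite{DF,BSW}, and degeneracies of very deep Gaussian process \emph{priors} are studied in \cite{Duv,Dunlop}. We borrow two further ideas. One is the generation of high frequencies by iterating a folding map, used for neural networks by Telgarsky \cite{Tel}. The other is the construction of a scalar coefficient by integration along the gradient flow of $u$ \cite{Richter,BMT}.

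Section~\ref{sec:setting} describes the model and the parameters that laminates can mimic. Section~\ref{sec:prior} defines the priors and Section~\ref{sec:threshold} gives the threshold. Section~\ref{sec:general} treats general priors, and Section~\ref{sec:discussion} discusses the scope of the results. The statistical proofs are in Appendix~\ref{app:proofs} and the PDE arguments in Appendix~\ref{app:pde}.

\section{Setting}\label{sec:setting}

\subsection{Notation}

We write $H^\sigma$ and $C^\sigma$ for the Sobolev and H\"older spaces. The $C^\sigma$-norm is the sum of the supremum norms of the derivatives of order at most $\lfloor\sigma\rfloor$, plus the H\"older seminorms of the top derivatives if $\sigma$ is not an integer. The open ball of radius $r$ about $0\in\R^d$ is $B_r$. The number of balls of radius $r$ needed to cover $S$ is $\N(S,\|\cdot\|,r)$. For a scalar or matrix coefficient $B$ we put $L_Bu=\nabla\cdot(B\nabla u)$. The constants in $\lesssim$ and $O(\cdot)$ never depend on $n$.

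\subsection{Darcy's Problem}

Throughout, $d\geq2$ and $K_{\min}>0$ are fixed. A \emph{Darcy problem} is a pair $(\OO,g)$, where $\OO\subset[-1,1]^d$ is a connected open set with smooth boundary and $g\in C^\infty(\bar\OO)$ is strictly positive. In Section~\ref{sec:general} we also allow finitely differentiable $g$. For $\theta\in C(\bar\OO)$, let $\G(\theta)\in H_0^1(\OO)$ be the weak solution of \eqref{eq:darcy}, and let $E_\theta$ denote expectation under \eqref{eq:model}. A prior $\Pi$ on $C(\bar\OO)$, which may depend on $n$, has posterior
$$\ud\Pi(\theta\mid D_n)\propto\exp\Big\{-\frac12\sum_{i=1}^n[Y_i-\G(\theta)(X_i)]^2\Big\}\ud\Pi(\theta).$$
It is \emph{consistent} at $\theta^*$ if $E_{\theta^*}\Pi(\|\theta-\theta^*\|_{L^2}>c\mid D_n)\to0$ for every $c>0$. The map $\G$ is injective on $C^2(\bar\OO)$ by Lemma~\ref{lem:basic}, so the inconsistency below is not a failure of identifiability.

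\subsection{Compositional Functions}

We use the classes of \cite{AD}, which adapt those of \cite{SH}. Fix an integer $\beta\geq2$ and a number $\alpha^+>\beta+d/2$. A \emph{graph} $\lambda$ consists of
\begin{itemize}
\item a depth $q\geq0$ and dimensions $d_0=d$ and $d_1,\dots,d_q\in\{1,\dots,d\}$, with $d_{q+1}=1$;
\item numbers $1\leq t_i\leq d_i$ and sets $\mathcal S_{ij}\subset\{1,\dots,d_i\}$ of size $t_i$, for $0\leq i\leq q$ and $1\leq j\leq d_{i+1}$.
\end{itemize}
Its size is $|\mathbf d|_1=d_0+\dots+d_q$. A \emph{structure} $\eta$ is a graph together with smoothnesses $\alpha_i\in I(t_i):=(\beta+t_i/2,\alpha^+]$.

The class $\Theta(\eta,K)$ consists of the restrictions to $\bar\OO$ of the functions $\theta_q\circ\dots\circ\theta_0$, where the $j$th coordinate of $\theta_i(y)$ is $\theta_{ij}(y_{\mathcal S_{ij}})$. Here $\|\theta_{ij}\|_{H^{\alpha_i}([-1,1]^{t_i})}\leq K$, and $|\theta_{ij}|\leq1$ for $i<q$. The associated rates are
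$$\varepsilon_n^{\alpha,t}=n^{-\frac{\alpha}{2\alpha+t}},\qquad \varepsilon_n^\eta=\max_{0\leq i\leq q}\varepsilon_n^{\alpha_i,t_i}.$$

Let $\V\subset L^2(\OO)$ be the set of functions that depend on just one of $x_1,\dots,x_d$. It is a union of $d$ closed subspaces, so it is closed. If every $t_i$ equals $1$, the composition lies in $\V$. The \emph{chain} $\lambda_q$ is the graph of this kind with $d_1=\dots=d_q=1$ and $\mathcal S_{01}=\{1\}$. It has size $d+q$.

\subsection{Laminates}

A \emph{profile} is a non-constant, continuous, $2\pi$-periodic function $\vartheta:\R\to\R$. The arithmetic and harmonic means of its diffusivity are
$$\fa=\frac1{2\pi}\int_0^{2\pi}f_\vartheta,\qquad \fh=\Big(\frac1{2\pi}\int_0^{2\pi}\frac1{f_\vartheta}\Big)^{-1}.$$
Put
$$A=\operatorname{diag}(\fh,\fa,\dots,\fa),\qquad \bar f=d^{-1}\tr A,$$
so that $K_{\min}<\fh<\bar f<\fa$. It is classical that the laminates $\vartheta(kx_1)$ have effective diffusivity $A$ as $k\to\infty$ \cite{BLP}; see Lemma~\ref{lem:hom}.

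\begin{defn}
A parameter $\theta^*$ is \emph{mimicked} by the profile $\vartheta$ if $L_A\G(\theta^*)=g$.
\end{defn}

In Section~\ref{sec:threshold} we use the single profile $\vartheta_0(s)=b_0+\cos s$. The number $b_0\in(-1,1)$ is chosen, by the intermediate value theorem, so that $\bar f=K_{\min}+1$.

\begin{proposition}\label{prop:mimic}
Let $A$ be the matrix of the profile $\vartheta_0$.
\begin{enumerate}[(i)]
\item Let $0\neq\theta_1\in C_c^\infty(B_{1/2})$. For every small enough $s>0$ there is a Darcy problem, with $\OO\supset\bar B_{1/2}$ convex, in which $\theta^*=s\theta_1$ is mimicked by $\vartheta_0$. Moreover, $\theta^*\notin\V$.
\item Let $\OO=B_1$. Let $\mathcal U$ be the set of $g\in C^\infty(\bar B_1)$ for which the solution $u\in H_0^1$ of $L_Au=g$ has positive definite Hessian on $\bar B_1$. This is an open set of positive functions which contains the positive constants. For every $g$ in a dense open subset of $\mathcal U$, some $\theta^*\in C^\infty(\bar B_1)\setminus\V$ is mimicked by $\vartheta_0$.
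\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:mimic}. Part (i) rests on the observation that $L_fu=L_Au$ is a wave equation for $u$, with $x_1$ as time, whenever $\fh<f<\fa$.

\section{Deep Gaussian Process Priors}\label{sec:prior}

The prior depends on a radius $M\in[2,\infty]$ and a penalty $\psi:\mathbb N\to[1,\infty)$. In \cite{AD}, $M$ is large and finite and $\psi(m)=e^{e^m}$.

\subsection{Elementary Process}

For $\alpha>t/2$, let $W_{\alpha,t}$ be the Whittle-Mat\'ern process on $\R^t$, that is, the centred stationary Gaussian process with spectral density $(1+|\xi|^2)^{-\alpha}$. Its restriction to $[-1,1]^t$ has reproducing kernel Hilbert space $H^\alpha([-1,1]^t)$. On this cube put
$$Z_{\alpha,t}=W_{\alpha,t}/\rho_{\alpha,t},\qquad \rho_{\alpha,t}=\sqrt n\,\varepsilon_n^{\alpha,t}.$$
The elementary process is $Z_{\alpha,t}$ conditioned on $\|Z_{\alpha,t}\|_{C^\beta}\leq M$. In all layers but the last we also condition on $\|Z_{\alpha,t}\|_\infty\leq1$, so that the layers can be composed. This second condition is kept when $M=\infty$.

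\subsection{Structure Hyperprior}

Let $\gamma$ be a probability density on structures, not depending on $n$.

\begin{assumption}\label{ass:gamma}
Under $\gamma$ every graph has positive probability, and given the graph the $\alpha_i$ are independent and uniform on $I(t_i)$. The chains satisfy $-\log\gamma(\lambda_q)\leq e^{o(q)}$ as $q\to\infty$.
\end{assumption}

The last condition only prevents $\gamma$ from hiding an exponential penalty of its own. It holds if $q$ is geometric or Poisson and the graph is uniform given $q$. It is compatible with the assumptions of \cite{AD}: there are $e^{O(q)}$ graphs of depth $q$, so one may take $\gamma(\lambda)\propto e^{-Cq}$ with $C$ large. Assumption~\ref{ass:gamma} is in force from now on. The hyperprior is
\begin{equation}\label{eq:hyper}
\pi(\eta)\propto\gamma(\eta)\exp\big\{-n(\varepsilon_n^\eta)^2-\psi(|\mathbf d|_1)\big\}.
\end{equation}
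We measure the strength of the penalty by its exponential growth rate
\begin{equation}\label{eq:b}
b(\psi)=\liminf_{m\to\infty}\frac{\log\psi(m)}m\in[0,\infty].
\end{equation}

\subsection{Construction of the DGP Prior}

Draw $\eta$ from $\pi$. Given $\eta$, draw the components $\theta_{ij}$ independently from the elementary processes with parameters $(\alpha_i,t_i)$, and compose them. The law of the restriction of this composition to $\bar\OO$ is $\Pi^{M,\psi}$.

\begin{remark}[The first layer]\label{rem:cutoff}
To avoid boundary issues, \cite{AD} assumes that $\theta^*$ has compact support and suggests multiplying the first layer by a cutoff function. Its proofs then treat that layer like the others. We take the cutoff to be identically one, so that a component with $t_0<d$ inputs depends on only $t_0$ coordinates. Theorem~\ref{thm:upper} shows that neither the cutoff nor the support assumption is needed for contraction. We make no claim about other cutoffs.
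\end{remark}

\section{The Threshold for Contraction}\label{sec:threshold}

For $\psi(m)=e^{e^m}$, the rates of \cite[Theorem 4.1 and Corollary 4.3]{AD} are $\varepsilon_n^{\eta^*}$ in prediction risk and $(\varepsilon_n^{\eta^*})^{(\beta-1)/(\beta+1)}$ in $L^2$, up to logarithms. We first record what remains of them under a weaker penalty. The proof follows the scheme of \cite{FS,AD}.

\begin{theorem}\label{thm:upper}
There is a constant $C=C(\beta,d)$ with the following property. Fix a Darcy problem, a structure $\eta^*$ and $K>0$. Let $M<\infty$ be large enough, depending on $\eta^*$ and $K$. If $b(\psi)>0$ and $\delta>(\log M)/b(\psi)$, then uniformly over $\theta^*\in\Theta(\eta^*,K)$,
\begin{align*}
E_{\theta^*}\Pi^{M,\psi}\big(\theta:\|\G(\theta)-\G(\theta^*)\|_{L^2}>n^{\delta}\varepsilon_n^{\eta^*}\mid D_n\big)&\to0,\\
E_{\theta^*}\Pi^{M,\psi}\big(\theta:\|\theta-\theta^*\|_{L^2}>n^{C\delta}(\varepsilon_n^{\eta^*})^{\frac{\beta-1}{\beta+1}}\mid D_n\big)&\to0.
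\end{align*}
In particular, every $\delta>0$ is allowed when $b(\psi)=\infty$.
\end{theorem}

The second bound is useless once $b(\psi)$ is small compared with $\log M$. Our main result shows that the posterior then really can fail.

\begin{theorem}\label{thm:lower}
There is a constant $M_1=M_1(\beta)$ with the following property. Suppose that
$$M=\infty,\qquad\text{or}\qquad M_1\leq M<\infty\ \text{ and }\ b(\psi)<\frac{\log M}{2\beta(\alpha^++1)}.$$
Fix a Darcy problem and a parameter $\theta^*\in C^\infty(\bar\OO)$ which is mimicked by $\vartheta_0$. Then, along a subsequence,
\begin{equation}\label{eq:lower}
E_{\theta^*}\Pi^{M,\psi}\Big(\theta\in\V:\|\G(\theta)-\G(\theta^*)\|_{L^2}\leq n^{-\frac1{d+3}}\ \Big|\ D_n\Big)\to1.
\end{equation}
The whole sequence converges if $M=\infty$ or if the lower limit in \eqref{eq:b} is a limit. In particular, if $\theta^*\notin\V$ then the posterior is inconsistent at $\theta^*$.
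\end{theorem}

\begin{corollary}\label{cor:iff}
The following conditions on $\psi$ are equivalent.
\begin{enumerate}[(a)]
\item $m^{-1}\log\psi(m)\to\infty$.
\item For every Darcy problem, every class $\Theta(\eta^*,K)$ and all large enough finite $M$, both limits in Theorem~\ref{thm:upper} hold for every $\delta>0$.
\item For every Darcy problem, every $\theta^*\in C_c^\infty(\OO)$ and all large enough finite $M$, the posterior of $\Pi^{M,\psi}$ is consistent at $\theta^*$.
\end{enumerate}
\end{corollary}

Indeed, (a) implies (b) by Theorem~\ref{thm:upper}. Next, (b) implies (c), because every $\theta^*\in C_c^\infty(\OO)$ lies in a class with $q=0$ and $t_0=d$. Finally, if (a) fails then so does (c), by Theorem~\ref{thm:lower} and Proposition~\ref{prop:mimic}(i).

The theorems also locate the transition within the family $\psi(m)=e^{bm}$. Since $(\varepsilon_n^{\eta^*})^{(\beta-1)/(\beta+1)}\leq n^{-1/12}$, Theorem~\ref{thm:upper} gives consistency for $b>12C\log M$. For large $M$, the transition therefore occurs at values of $b$ of order $\log M$.

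\begin{remark}[Weak losses]
In the examples of Proposition~\ref{prop:mimic}(i), a weaker loss does not restore consistency. The test function $\varphi=\partial_1^2\partial_2^2\theta^*\in C_c^\infty(\OO)$ is orthogonal to $\V$. By \eqref{eq:lower}, the posterior of $\langle\theta,\varphi\rangle_{L^2}$ puts mass tending to one on the single value $0$. The true value is $\|\partial_1\partial_2\theta^*\|_{L^2}^2>0$.
\end{remark}

\section{Inconsistency of General Deep Priors}\label{sec:general}

The proof of Theorem~\ref{thm:lower} uses the term $n(\varepsilon_n^\eta)^2$ in \eqref{eq:hyper} to show that every explanation of the data close to $\theta^*$ is expensive. One might hope to avoid the problem by changing the hyperprior. The next result needs no information about the prior except that it charges laminates.

\begin{theorem}\label{thm:general}
Let $\Pi_n$ be priors on $C(\bar B_1)$ which do not depend on the source. Suppose that for some profile $\vartheta$, some $k_n\geq\sqrt n$ and $s_n\in\R$, and all large $n$,
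\begin{equation}\label{eq:charge}
\Pi_n\Big(\theta:\sup_{x\in B_1}|\theta(x)-\vartheta(k_nx_1+s_n)|\leq n^{-1/2}\Big)\geq e^{-N_n}.
\end{equation}
Assume either that $m\geq2$ is an integer and $N_n\leq n^{1/((2d+6)(m+3))}$, or that $m=\infty$ and $N_n=n^{o(1)}$. Then there are $c_*>0$, a positive source $g\in C^m(\bar B_1)$ and a parameter $\theta^*\in C^m(\bar B_1)$ such that, with $\OO=B_1$,
$$E_{\theta^*}\Pi_n\Big(\theta:\|\G(\theta)-\G(\theta^*)\|_{L^2}\leq n^{-\frac1{d+3}},\ \|\theta-\theta^*\|_{L^2}>c_*\ \Big|\ D_n\Big)\to1.$$
\end{theorem}

The source and the parameter do not depend on $n$, and the whole sequence converges. We construct them at random, in such a way that one profile mimics every realisation. A fixed $\theta$ near the truth, however rough, fits only a tiny fraction of the realisations. So no prior can give much mass to the correct explanations of most of them.

\begin{corollary}\label{cor:plain}
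The conclusion of Theorem~\ref{thm:general} holds for the following priors, which do not depend on $n$.
\begin{enumerate}[(i)]
\item Fix a width $w\geq1$ and a finite $m\geq2$. Take the law of $\theta_q\circ\dots\circ\theta_0$, with $\theta_0:\R^d\to\R^w$, $\theta_i:\R^w\to\R^w$ for $0<i<q$ and $\theta_q:\R^w\to\R$, where all coordinates are independent Whittle-Mat\'ern processes of smoothness $\tau$. Here $\tau\geq\tau_0(m,d,w)$ and $q\geq q_0(m,d,\tau)$.
\item Let $m=\infty$. Take the law of a fully connected ReLU network of width $w\geq2$, with a geometric number of hidden layers and independent standard normal weights and biases.
\end{enumerate}
\end{corollary}

\section{Further Discussion}\label{sec:discussion}

\subsection{The Role of the Safeguards}

In regression, penalties and conditioning control the entropy of the functions that the posterior visits. In Darcy's problem all solutions lie in one ball of $H^1_0$, so the prior mass condition alone gives consistency in prediction risk. For the recovery of $\theta$, what the safeguards control is frequency. A composition of $q$ layers from a $C^\beta$-ball of radius $M$ can oscillate at frequency $M^{cq}$, for a constant $c=c(\beta)>0$. The likelihood can pay for any depth whose penalty is a small power of $n$. Under an exponential penalty this permits a depth of order $\log n$, and hence polynomial frequencies. Under a super-exponential penalty it permits only frequencies $n^{o(1)}$.

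\subsection{Scope of the Results}

The counterexamples are worst-case statements. Proposition~\ref{prop:mimic}(ii) gives a bad parameter for a generic source near a constant, but we do not claim that typical parameters are bad. In Theorem~\ref{thm:general}, the source is chosen after the prior and $\theta^*$ need not have compact support.

The constants in front of $\log M$ in the two halves of the threshold do not match, and we do not claim that the rates in Theorem~\ref{thm:upper} are optimal. Finally, the examples use the anisotropy of $A$. They say nothing about $d=1$, or about the Schr\"odinger problem also studied in \cite{AD}.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Standard Tools}

By Lemma~\ref{lem:basic}(a), the regression functions $\G(\theta)$ are uniformly bounded. Hence the Kullback-Leibler divergence and variation are bounded by multiples of $\|\G(\theta)-\G(\theta^*)\|_{L^2}^2$, and the squared Hellinger distance is equivalent to it \cite[Proposition 1.3.1]{Nickl}. The evidence bound and tests in the proof of \cite[Theorem 2.1]{GGV} then give parts (i) and (ii) of the next lemma. We allow unnormalised priors, since the normalising constant cancels in Bayes' formula.

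\begin{lemma}\label{lem:bayes}
There is a constant $C_0\geq1$, depending on $\OO$, $K_{\min}$ and $\|g\|_\infty$, with the following property. Let $\Pi_n$ be measures of total mass at most one. Let $r_n\to0$ and $nr_n^2\to\infty$, and suppose that
\begin{equation}\label{eq:mass}
\Pi_n\big(\theta:\|\G(\theta)-\G(\theta^*)\|_{L^2}\leq r_n\big)\geq e^{-nr_n^2}.
\end{equation}
Then the expected posterior mass of each of the following sets tends to zero, uniformly over the $\theta^*$ that satisfy \eqref{eq:mass}:
\begin{enumerate}[(i)]
\item any set $\mathcal B_n$ with $\Pi_n(\mathcal B_n)\leq e^{-C_0nr_n^2}$;
\item $\{\theta\in\Theta_n:\|\G(\theta)-\G(\theta^*)\|_{L^2}>C_0\bar r_n\}$, if $r_n\leq\bar r_n\to0$ and $\log\N(\G(\Theta_n),\|\cdot\|_{L^2},\bar r_n)\leq n\bar r_n^2$;
\item $\{\theta:\|\G(\theta)-\G(\theta^*)\|_{L^2}>n^{-1/(d+3)}\}$, if $nr_n^2\leq\sqrt n$.
\end{enumerate}
\end{lemma}

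Part (iii) follows from (ii) with $\Theta_n=C(\bar\OO)$ and $\bar r_n$ a large multiple of $n^{-1/(d+2)}$. Indeed, the range of $\G$ is bounded in $H_0^1(\OO)$, so its $L^2$-entropy at radius $r$ is $O(r^{-d})$.

We apply the lemma to the measure $\bar\Pi$ obtained from $\Pi^{M,\psi}$ by using the right-hand side of \eqref{eq:hyper} without normalising it.

We also use the following facts about a centred Gaussian process $Z$, with Hilbert space norm $\|\cdot\|_{\mathbb H}$, and symmetric convex Borel sets $E,E'$.
\begin{enumerate}[(G1)]
\item $\Pr(Z-h\in E)\geq e^{-\|h\|_{\mathbb H}^2/2}\Pr(Z\in E)$ \cite[Corollary 2.6.18]{GiN}.
\item $\Pr(Z\in E\cap E')\geq\Pr(Z\in E)\Pr(Z\in E')$ \cite{Royen}.
\item $\Pr(W_{\alpha,t}/\rho\in E)$ is non-decreasing in $\alpha$ and in $\rho$. This is Anderson's inequality, since the spectral density decreases in both.
\item On the cube, $\Pr(\|W_{\alpha,t}\|_{C^\sigma}\leq1)>0$ for $\sigma<\alpha-t/2$. Also, for fixed $\alpha$ and $r\leq1$, we have $-\log\Pr(\|W_{\alpha,t}\|_\infty\leq r)\lesssim r^{-2t/(2\alpha-t)}$ \cite[Theorem 1.2]{LL}.
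\item If $\Pr(\|Z\|_\infty\leq r)\geq e^{-N}$ with $N\geq1$, then there is a symmetric convex set $S$ with $\Pr(Z\notin S)\leq e^{-N}$ and $\log\N(S,\|\cdot\|_\infty,3r)\lesssim N$ \cite[proof of Theorem 2.1]{VZ}.
\end{enumerate}
Finally, if the maps $h_i$ are $L$-Lipschitz in the maximum norm, then exchanging one layer at a time gives
\begin{equation}\label{eq:comp}
\|h_q\circ\dots\circ h_0-\tilde h_q\circ\dots\circ\tilde h_0\|_\infty\leq\sum_{i=0}^qL^{q-i}\|h_i-\tilde h_i\|_\infty.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\varepsilon_n=\varepsilon_n^{\eta^*}$. We will have $C\geq1$, so we may assume $n^\delta\varepsilon_n\leq1$. Otherwise both radii in the theorem diverge, while $\theta$ and $\G(\theta)$ stay bounded. Choose $0<b<b(\psi)$ and $\iota>0$ with $b^{-1}\log M+2\iota<\delta$, and put
$$r_n=n^\iota\varepsilon_n,\qquad Q=b^{-1}\log n.$$

For each $t\leq d$, divide $[\beta+t/2,\alpha^+]$ into finitely many intervals $[a,a']$, and attach to each the process $\bar Z=W_{a,t}/\rho_{a',t}$. If the intervals are short enough, then for large $n$,
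\begin{equation}\label{eq:cell}
-\log\Pr\big(\|\bar Z\|_\infty\leq\varepsilon_n^{\alpha,t}\big)\leq n^\iota\, n(\varepsilon_n^{\alpha,t})^2\qquad\text{for all }\alpha\in[a,a'].
\end{equation}
Indeed, (G4) bounds the left-hand side by a multiple of $(\varepsilon_n^{\alpha,t}\rho_{a',t})^{-2t/(2a-t)}$. This is a power of $n$ whose exponent is uniformly continuous in $(a,\alpha,a')$, and it equals $n(\varepsilon_n^{\alpha,t})^2$ when $a=\alpha=a'$. By (G3), for $\alpha\in[a,a']$ the process $Z_{\alpha,t}$ gives every symmetric convex set at least as much mass as $\bar Z$ does.

\subsubsection{Small Ball Probability}

We first change the representation of $\theta^*$, keeping its structure, so that the components with $i<q^*$ are bounded by $3/4$. Halve every hidden variable. Then these components are bounded by $1/2$, and the components with $i\geq1$ are defined on $[-1/2,1/2]^{t_i^*}$. Extend the latter by a bounded Sobolev extension operator, and multiply by a smooth cutoff equal to one on this smaller cube. The extensions are uniformly Lipschitz, so a cutoff supported close enough to the smaller cube gives the bound $3/4$. The Sobolev and $C^\beta$-norms of the new components $\theta_{ij}^*$ are at most some $K'=K'(K,\eta^*)$. Assume $M\geq K'+1$.

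Consider the structures with the true graph and $\alpha_i\in[\alpha_i^*-1/\log n,\alpha_i^*]$. They satisfy $\varepsilon_n^\eta\leq3\varepsilon_n$, so their unnormalised weight is at least a multiple of $(\log n)^{-q^*-1}e^{-9n\varepsilon_n^2}$. For such a structure, (G1)--(G4) and \eqref{eq:cell} give
$$-\log\Pr\big(\|Z_{\alpha_i,t_i^*}-\theta_{ij}^*\|_\infty\leq3\varepsilon_n,\ \|Z_{\alpha_i,t_i^*}-\theta_{ij}^*\|_{C^\beta}\leq1\big)\lesssim n^\iota\, n\varepsilon_n^2=o(nr_n^2).$$
For large $n$ these events lie inside the conditioning sets, so conditioning only increases their probability. When they all occur, \eqref{eq:comp} and Lemma~\ref{lem:basic}(b) give $\|\G(\theta)-\G(\theta^*)\|_{L^2}\lesssim\varepsilon_n$. Hence $\bar\Pi$ satisfies \eqref{eq:mass} for large $n$, uniformly over $\Theta(\eta^*,K)$.

\subsubsection{Model Selection and Entropy}

Let $\mathcal M_n$ be the set of structures with $\varepsilon_n^\eta\leq\sqrt{C_0}\,r_n$ and $|\mathbf d|_1\leq Q$. For large $n$ and $m>Q$ we have $\psi(m)\geq e^{bm}\geq n$. So the exponential factor in \eqref{eq:hyper} is at most $e^{-C_0nr_n^2}$ outside $\mathcal M_n$.

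Consider the intervals $[a,a']$ which contain some $\alpha$ with $\varepsilon_n^{\alpha,t}\leq\sqrt{C_0}\,r_n$. For each of them, \eqref{eq:cell} allows us to apply (G5) to $\bar Z$ with $r=\sqrt{C_0}\,r_n$ and $N=C_0n^\iota\,nr_n^2$. Let $S_t$ be the union of the resulting sets. Given $\eta\in\mathcal M_n$, each component falls outside $S_{t_i}$ with probability at most $e^{-N}$. This holds before conditioning by (G3), and after conditioning by (G2).

Let $\Theta_n$ be the set of compositions with $|\mathbf d|_1\leq Q$ whose components lie in the sets $S_{t_i}$ and obey the conditioning constraints. Such a composition has at most $Q$ layers and at most $Q$ components. Thus
$$\bar\Pi(\Theta_n^c)\leq\gamma(\mathcal M_n^c)e^{-C_0nr_n^2}+\gamma(\mathcal M_n)Qe^{-N}\leq e^{-C_0nr_n^2}.$$
There are $e^{O(Q)}$ graphs of size at most $Q$. Cover the possible values of each component at radius $6r$, with centres that obey the same constraints. By \eqref{eq:comp} and Lemma~\ref{lem:basic}(b), this covers $\G(\Theta_n)$ by $e^{O(QN)}$ balls of radius $O(QM^Qr_n)$. So Lemma~\ref{lem:bayes}(ii) applies with $\bar r_n=M^Qn^{2\iota}\varepsilon_n=o(n^\delta\varepsilon_n)$. Together with Lemma~\ref{lem:bayes}(i), this proves the first claim and shows that the posterior concentrates on $\Theta_n$.

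\subsubsection{Recovery of the Parameter}

For a map $\phi$ with coordinates $\phi_j$, put $R(\phi)=\max_j\max_{1\leq|\mu|\leq\beta}\|D^\mu\phi_j\|_\infty^{1/|\mu|}$. If the coordinates of $h$ have $C^\beta$-norm at most $M$, the chain rule gives $R(h\circ\phi)\leq C'MR(\phi)$, with $C'=C'(\beta,d)$. On $\Theta_n$ we also have $\|\theta\|_\infty\leq M$. Since $M\geq2$ and $M^Q\leq n^\delta$, it follows that
$$\|f_\theta\|_{C^\beta}\lesssim(C'M)^{\beta Q}\leq n^{C''\delta}\qquad\text{for }\theta\in\Theta_n,$$
with $C''=C''(\beta,d)$. The second claim now follows from the first and Lemma~\ref{lem:basic}(c). \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\nu=1/(\alpha^++1)$. A draw outside $\V$ requires some $t_i\geq2$, and then $n(\varepsilon_n^\eta)^2\geq n^{2/(2\alpha^++2)}=n^\nu$. Therefore
\begin{equation}\label{eq:floor}
\bar\Pi(\V^c)\leq e^{-n^\nu}.
\end{equation}
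Define $r_n$ by $C_0nr_n^2=n^\nu$. By \eqref{eq:floor} and Lemma~\ref{lem:bayes}(i),(iii), it suffices to prove \eqref{eq:mass} for this $r_n$. We do so using only chains.

We cannot simply require the chain to be uniformly close to a fixed laminate. Errors in the early layers are amplified by a power of $n$, and the precision needed to absorb them in \eqref{eq:comp} is too expensive. Instead we let the phase of the laminate drift and control only its local averages.

Since $\alpha^+>\beta+1\geq3$, we can fix a non-integer $\sigma$ and a number $a$ with
$$\max\{\beta,\,1+\alpha^+/2\}<\sigma<a-\tfrac12<\alpha^+-\tfrac12.$$
Then $\nu':=1/(2\sigma-1)<\nu$. Put
$$J=\lceil n^{\nu'}\rceil,\qquad\epsilon=J^{1-\sigma},\qquad c_0=\frac{\nu-\nu'}{8\lceil\alpha^+\rceil},$$
so that $1\leq n\epsilon^2\leq J$ for large $n$. Let $\ell\geq2$ and $k\geq1$ be integers, to be chosen at the end, with
\begin{equation}\label{eq:lk}
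\sqrt n\leq\ell^k\leq n,\qquad \ell\leq n^{c_0}.
\end{equation}
Then $k\leq\log_2n$ and $k\epsilon\to0$. The constants below do not depend on $\ell$ or $k$.

\subsubsection{Chebyshev Layers}

Let $T_\ell(\cos\varphi)=\cos\ell\varphi$ be the Chebyshev polynomial. Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. On $[-1,1]$ define
\begin{equation}\label{eq:targets}
\begin{gathered}
H_0(y)=\tfrac12\sin y,\qquad H_{k+1}(y)=b_0+2y,\\
H_i(y)=\tfrac12T_\ell(2y)\,\chi\big(4\ell^2(2|y|-1)\big),\qquad 1\leq i\leq k.
\end{gathered}
\end{equation}
The composition $H_{k+1}\circ\dots\circ H_0(x_1)$ is the laminate $\vartheta_0(\ell^k(x_1-\pi/2))$. For $|s|\leq1+1/(4\ell^2)$ we have $|T_\ell(s)|\leq\cosh(2^{-1/2})<3/2$. Together with Markov's inequality for polynomials on this interval, this gives
\begin{equation}\label{eq:markov}
\|H_i\|_\infty\leq\tfrac34\quad(i\leq k),\qquad\|H_i\|_{C^j}\leq C_j\ell^{2j}\quad(i\leq k+1,\ j\in\mathbb N).
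\end{equation}

Call the points $\pm1$ and $\frac12\cos(j\pi/\ell)$, $0\leq j\leq\ell$, the \emph{nodes}. Let $\varrho(y)$ be the distance from $y$ to the nearest node. Put $p=(\sigma-1)/(\sigma-2)$, and let $\Gamma$ be the set of points
$$z+\tfrac12(z'-z)(i/J)^p,\qquad 0\leq i\leq J,$$
where $(z,z')$ runs over the ordered pairs of adjacent nodes. Then $|\Gamma|\leq5\ell J$, and the smallest gap in $\Gamma$ is $\Delta\gtrsim\ell^{-2}J^{-p}$. For a large constant $D$, define the symmetric convex set
$$E=\big\{e\in C^\sigma([-1,1]):\|e\|_{C^\sigma}\leq1,\ \ |e(z)|\leq n^{-D}\text{ and }|e'(z)|\leq n^{-D}\text{ for all }z\in\Gamma\big\}.$$

\begin{lemma}\label{lem:grid}
If $D$ and $n$ are large enough, then for every $e\in E$ there is $\tilde e\in C^\sigma([-1,1])$ with
$$\|e-\tilde e\|_\infty\leq2n^{-D},\qquad|\tilde e'|\lesssim\epsilon\varrho,\qquad|\tilde e|\lesssim\epsilon\varrho^2.$$
\end{lemma}

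\begin{proof}
Let $\zeta:\R\to[0,1]$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Put
$$\tilde e(y)=e(y)-\sum_{z\in\Gamma}\big[e(z)+e'(z)(y-z)\big]\,\zeta\big((y-z)/\Delta\big).$$
The sum has supremum norm at most $2n^{-D}$ and $C^\sigma$-norm $O(n^{-D}\Delta^{-\lceil\sigma\rceil})$. So $\|\tilde e\|_{C^\sigma}\leq2$ if $D$ is large, and both $\tilde e$ and $\tilde e'$ vanish on $\Gamma$. If an interval $I$ contains $\lfloor\sigma\rfloor+1$ points of $\Gamma$, then by Rolle's theorem each derivative of order $j\leq\lfloor\sigma\rfloor$ has a zero in $I$. Hence
\begin{equation}\label{eq:rolle}
\sup_I|\tilde e^{(j)}|\leq2|I|^{\sigma-j},\qquad j\leq\lfloor\sigma\rfloor.
\end{equation}

Write $y=z\pm L(x/J)^p$, where $z$ is the nearest node, $L\leq1$ is half the distance to the adjacent node, and $x\in[0,J]$. Then $\varrho(y)=L(x/J)^p$.

If $x\geq1$, then $y$ lies in an interval $I$ as above with $|I|\lesssim Lx^{p-1}J^{-p}$. Since $(p-1)(\sigma-1)=p$, \eqref{eq:rolle} gives
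$$|\tilde e'(y)|\lesssim L^{\sigma-1}(x/J)^pJ^{1-\sigma}\leq\epsilon\varrho(y).$$
If $x<1$, then $y$ and $z$ lie in such an interval with $|I|\lesssim J^{-p}$. There $|\tilde e''|\lesssim J^{-p(\sigma-2)}=\epsilon$, and $\tilde e'(z)=0$ gives the same bound. Integrating from $z$ gives the bound on $\tilde e$.
\end{proof}

\subsubsection{Equidistribution}

\begin{lemma}\label{lem:equi}
Let $D$ and $n$ be large enough, and let $Z_i=H_i+e_i$ with $e_i\in E$ for $0\leq i\leq k+1$. Then $\theta(x)=Z_{k+1}\circ\dots\circ Z_0(x_1)$ satisfies $\|\G(\theta)-\G(\theta^*)\|_{L^2}\lesssim k\epsilon$.
\end{lemma}

\begin{proof}
Take $\tilde e_i$ from Lemma~\ref{lem:grid}. On $[-1,1]$ define
$$S_0(s)=\sin s+2\tilde e_0(s),\qquad S_i(s)=T_\ell(s)+2\tilde e_i(s/2),\quad1\leq i\leq k.$$
For $s=\cos\varphi$ we have
$$\varrho(s/2)\leq\tfrac12\dist\big(\varphi,\tfrac\pi\ell\mathbb Z\big)\leq|\sin\ell\varphi|,\qquad1-T_\ell(s)^2=\sin^2\ell\varphi,\qquad|T_\ell'(s)|\geq|\sin\ell\varphi|.$$
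So Lemma~\ref{lem:grid} bounds the \emph{relative} errors: uniformly on $[-1,1]$,
$$1-S_i^2=(1+O(\epsilon))(1-T_\ell^2),\qquad S_i'=(1+O(\epsilon))T_\ell',\qquad 1\leq i\leq k.$$
In particular, $S_i$ maps $[-1,1]$ into itself and is finite-to-one. The identity $(1-s^2)T_\ell'(s)^2=\ell^2(1-T_\ell(s)^2)$ becomes
$$(1-s^2)S_i'(s)^2=(1+O(\epsilon))\,\ell^2\big(1-S_i(s)^2\big).$$
Also, $S_0$ is strictly increasing, $|S_0|<1$, and $(S_0')^2=(1+O(\epsilon))(1-S_0^2)$. By the chain rule and induction, $Y=S_k\circ\dots\circ S_0$ satisfies
\begin{equation}\label{eq:speed}
(Y')^2=(1+O(k\epsilon))\,\ell^{2k}(1-Y^2)\qquad\text{on }[-1,1].
\end{equation}

The finitely many points where $|Y|=1$ cut $[-1,1]$ into intervals. By \eqref{eq:speed}, on each of them $\arccos Y$ is strictly monotone with speed $(1+O(k\epsilon))\ell^k$. So each interval has length $O(\ell^{-k})$. On every interval $I$ except the first and the last, $\arccos Y$ runs through the whole of $(0,\pi)$. If $F$ is continuous and $\int_0^\pi F(\cos\varphi)\ud\varphi=0$, a change of variables therefore gives $|\int_IF(Y)|\lesssim k\epsilon|I|\,\|F\|_\infty$. Summing over the intervals, and using $\ell^{-k}\leq n^{-1/2}\leq\epsilon$, we get
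$$\sup_{|s|\leq1}\Big|\int_0^sF(Y)\Big|\lesssim k\epsilon\,\|F\|_\infty.$$
Put $\tilde\theta(x)=b_0+Y(x_1)$. Apply the last bound with $F(y)=f_{b_0+y}-\fa$ and with $F(y)=\fh/f_{b_0+y}-1$. Since $\theta^*$ is mimicked by $\vartheta_0$, Lemma~\ref{lem:hom} gives $\|\G(\tilde\theta)-\G(\theta^*)\|_{L^2}\lesssim k\epsilon$.

It remains to compare $\theta$ with $\tilde\theta$. We have $(H_k+\tilde e_k)\circ\dots\circ(H_0+\tilde e_0)=Y/2$ and $\|e_{k+1}\|_\infty\lesssim\epsilon$. The $Z_i$ are $C\ell^2$-Lipschitz, and $(C\ell^2)^k\leq n^{C'}$ by \eqref{eq:lk}. So \eqref{eq:comp} gives
$$\|\theta-\tilde\theta\|_\infty\lesssim\epsilon+kn^{C'-D}\lesssim\epsilon$$
if $D$ is large. Lemma~\ref{lem:basic}(b) completes the proof.
\end{proof}

\subsubsection{Prior Mass}

Let $\alpha\in[a,\alpha^+]$. Then $1\leq\rho_{\alpha,1}^2=n^{1/(2\alpha+1)}\leq J$. By (G3) and (G2),
$$\Pr(Z_{\alpha,1}\in E)\geq\Pr(\|W_{a,1}\|_{C^\sigma}\leq1)\prod_{z\in\Gamma}\Pr\big(|W_{a,1}(z)|\leq n^{-D}\big)\Pr\big(|W_{a,1}'(z)|\leq n^{-D}\big).$$
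By (G4) and stationarity, the right-hand side is at least $e^{-C\ell J\log n}$. With (G1) and \eqref{eq:markov}, this gives
$$-\log\Pr(Z_{\alpha,1}-H_i\in E)\lesssim\ell^{4\lceil\alpha^+\rceil}J\log n.$$
On this event $\|Z_{\alpha,1}\|_{C^\beta}\leq C_\beta'\ell^{2\beta}$, where $C_\beta'$ depends only on $\beta$. Also $\|Z_{\alpha,1}\|_\infty\leq3/4+O(\epsilon)\leq1$ if $i\leq k$. So conditioning only increases its probability, provided that
\begin{equation}\label{eq:Ml}
C_\beta'\ell^{2\beta}\leq M.
\end{equation}

Now take the chain $\lambda_{k+1}$, with all $\alpha_i\in[a,\alpha^+]$. These structures have $n(\varepsilon_n^\eta)^2\leq J$, and given the graph they have $\gamma$-probability $e^{-O(k)}$. By Lemma~\ref{lem:equi},
$$-\log\bar\Pi\big(\|\G(\theta)-\G(\theta^*)\|_{L^2}\leq Ck\epsilon\big)\leq Ck\ell^{4\lceil\alpha^+\rceil}J\log n+\psi(d+k+1)-\log\gamma(\lambda_{k+1}).$$
The first term on the right is $O(n^{(\nu+\nu')/2}\log^2n)=o(n^\nu)$. Likewise $n(k\epsilon)^2\leq k^2J=o(n^\nu)$, so $Ck\epsilon\leq r_n$ for large $n$. Thus \eqref{eq:mass} holds if we can choose $\ell$ and $k$ to satisfy \eqref{eq:lk}, \eqref{eq:Ml} and
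\begin{equation}\label{eq:afford}
\psi(d+k+1)-\log\gamma(\lambda_{k+1})=o(n^\nu).
\end{equation}

\textbf{Case 1: $M=\infty$.} Fix $k>1/(2c_0)$ and let $\ell=\lceil n^{1/(2k)}\rceil$. Then \eqref{eq:lk} holds for large $n$, \eqref{eq:Ml} is void, and the left-hand side of \eqref{eq:afford} is constant.

\textbf{Case 2: $M<\infty$.} Let $\ell$ be the largest integer satisfying \eqref{eq:Ml}. If $M\geq M_1(\beta)$, then $\ell\geq\max\{2,M^{1/(4\beta)}\}$. Let $k$ be the least integer with $\ell^k\geq\sqrt n$. Then \eqref{eq:lk} holds for large $n$, every large $k$ arises from some $n$, and
$$n^\nu\geq\ell^{2\nu(k-1)}\geq\exp\Big\{(k-1)\frac{\log M}{2\beta(\alpha^++1)}\Big\}.$$
By Assumption~\ref{ass:gamma} and the hypothesis on $b(\psi)$, \eqref{eq:afford} holds along any sequence for which $k^{-1}\log\psi(d+k+1)\to b(\psi)$. This is the whole sequence if the lower limit in \eqref{eq:b} is a limit. \qed

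\subsection{Proof of Theorem \ref{thm:general}}

Let $A$ be the matrix of $\vartheta$, and let $\bar\theta$ be the constant with $f_{\bar\theta}=\bar f$. For $\theta\in C(\bar B_1)$ and $w\in H_0^1(B_1)$, let $v\in H_0^1(B_1)$ solve $L_{f_\theta}v=L_Aw$, and put
$$\mathcal T_\theta w=w-v.$$
This is linear in $w$. It is the prediction error of $\theta$ when the source is $L_Aw$ and the true solution is $w$.

Fix a dyadic cube $R_0$, of side $2^{-j_0}$, with closure in $B_1$. For $j\geq j_0$, let $\DD_j$ be the family of its dyadic subcubes of side $2^{-j}$. Given $\phi\in C_c^\infty((0,1)^d)$, let $\phi_R$ be its copy on $R$, obtained by dilating and translating the argument.

\begin{lemma}\label{lem:packets}
There are $\phi\neq0$ and $c_*,c_1>0$ with the following property. If $\|\theta-\bar\theta\|_{L^2}\leq2c_*$ and $j\geq j_0$, then there is a family $\DD_j(\theta)$, containing at least half of the cubes in $\DD_j$, such that
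$$\|\mathcal T_\theta w\|_{L^2}\geq c_1\|w\|_{L^2}\qquad\text{for all }w\in\operatorname{span}\{\phi_R:R\in\DD_j(\theta)\}.$$
\end{lemma}

\begin{proof}
Let $w\in C_c^\infty(B_1)$. Testing the equation for $v$ with $v$ and applying the Cauchy-Schwarz inequality gives
$$\int A\nabla w\cdot\nabla v=\int f_\theta|\nabla v|^2\leq\int\frac{|A\nabla w|^2}{f_\theta}.$$
Consequently,
\begin{equation}\label{eq:dual}
\mathcal Q_\theta(w):=\int\Big(A\nabla w\cdot\nabla w-\frac{|A\nabla w|^2}{f_\theta}\Big)\leq\int A\nabla w\cdot\nabla(w-v)\leq\|L_Aw\|_{L^2}\|\mathcal T_\theta w\|_{L^2}.
\end{equation}
For the constant parameter $\bar\theta$, with the integrals taken over $\R^d$,
$$\mathcal Q_{\bar\theta}(\phi)=\fh\Big(1-\frac{\fh}{\bar f}\Big)\|\partial_1\phi\|_{L^2}^2-\fa\Big(\frac{\fa}{\bar f}-1\Big)\sum_{i\geq2}\|\partial_i\phi\|_{L^2}^2.$$
Since $\fh<\bar f$, this is positive for a bump function $\phi$ which is narrow enough in the direction $x_1$. Fix such a $\phi$.

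For $R\in\DD_j$ we have $\mathcal Q_{\bar\theta}(\phi_R)=2^{2j}|R|\,\mathcal Q_{\bar\theta}(\phi)$. The map $y\mapsto1/(K_{\min}+e^y)$ is Lipschitz on $\R$, so
$$|\mathcal Q_\theta(\phi_R)-\mathcal Q_{\bar\theta}(\phi_R)|\lesssim2^{2j}\int_R|\theta-\bar\theta|.$$
By Markov's inequality, the mean of $|\theta-\bar\theta|$ over $R$ is at most $4c_*|R_0|^{-1/2}$ for at least half of the cubes. Let these form $\DD_j(\theta)$. If $c_*$ is small, they satisfy $\mathcal Q_\theta(\phi_R)\gtrsim2^{2j}\|\phi_R\|_{L^2}^2$. The $\phi_R$ have disjoint supports, so on their span
$$\mathcal Q_\theta(w)\gtrsim2^{2j}\|w\|_{L^2}^2,\qquad\|L_Aw\|_{L^2}\lesssim2^{2j}\|w\|_{L^2}.$$
Now apply \eqref{eq:dual}.
\end{proof}

\subsubsection{A Random Darcy Problem}

Enlarging $N_n$ if necessary, we may assume that $N_n\geq\log n$. Put $\delta_n=n^{-1/(d+3)}$, and let $j_n$ be the least integer with $2^{j_nd}\geq N_n^2$. Then $j_n\to\infty$, $2^{j_n}\leq2N_n$ and $2^{j_nd/2}\lesssim N_n$. For a small constant $s>0$, put
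$$a_j=s\max\{\delta_n^{1/2}:j_n=j\},$$
with $a_j=0$ if there is no such $n$. The hypothesis on $N_n$ shows that $2^{j_n(m'+3)}\delta_n^{1/2}$ is bounded for every finite $m'\leq m$. So $a_j\lesssim s2^{-j(m'+3)}$ for each such $m'$.

Let $\omega=(\omega_R)$ be independent uniform signs, and define
$$u_\omega=\tfrac12(|x|^2-1)+\sum_{j\geq j_0}a_j\sum_{R\in\DD_j}\omega_R\phi_R,\qquad g_\omega=L_Au_\omega.$$
Then $u_\omega\in C^{m+2}(\bar B_1)$ vanishes on the boundary, and its Hessian is $I+O(s)$. So $g_\omega\in C^m$ is positive and $g_\omega/\Delta u_\omega=\bar f+O(s)$. Write $\G_\omega$ for the forward map with source $g_\omega$. Lemma~\ref{lem:transport} gives $\theta_\omega^*\in C^m(\bar B_1)$ with $\G_\omega(\theta_\omega^*)=u_\omega$ and $\|\theta_\omega^*-\bar\theta\|_\infty=O(s)$. Fix $s$ so that $\|\theta_\omega^*-\bar\theta\|_{L^2}\leq c_*$ for all $\omega$. By construction, $\theta_\omega^*$ is mimicked by $\vartheta$, and
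$$\G_\omega(\theta_\omega^*)-\G_\omega(\theta)=\mathcal T_\theta u_\omega.$$

\subsubsection{Mass of the Correct Explanations}

Let
$$\mathcal B_n(\omega)=\big\{\theta:\|\theta-\bar\theta\|_{L^2}\leq2c_*,\ \|\mathcal T_\theta u_\omega\|_{L^2}\leq\delta_n\big\}.$$
Fix $\theta$ with $\|\theta-\bar\theta\|_{L^2}\leq2c_*$. Suppose that $\omega\neq\omega'$ agree outside $\DD_{j_n}(\theta)$. By Lemma~\ref{lem:packets},
$$\|\mathcal T_\theta u_\omega-\mathcal T_\theta u_{\omega'}\|_{L^2}\gtrsim a_{j_n}2^{-j_nd/2}\gtrsim\delta_n^{1/2}/N_n.$$
This exceeds $2\delta_n$ for large $n$, uniformly in $\theta$, because $N_n=o(\delta_n^{-1/2})$. So given the other signs, at most one choice of the signs in $\DD_{j_n}(\theta)$ puts $\theta$ in $\mathcal B_n(\omega)$. This family has at least $|R_0|N_n^2/2$ cubes, and Fubini's theorem gives
$$E_\omega\,\Pi_n(\mathcal B_n(\omega))\leq2^{-|R_0|N_n^2/2}.$$
Since $N_n\geq\log n$, Markov's inequality and the Borel-Cantelli lemma show that for almost every $\omega$,
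\begin{equation}\label{eq:few}
\Pi_n(\mathcal B_n(\omega))\leq2^{-|R_0|N_n^2/4}\qquad\text{for all large }n.
\end{equation}

Fix such an $\omega$, and take $g=g_\omega$ and $\theta^*=\theta_\omega^*$. By periodicity, Lemma~\ref{lem:hom} applies to the laminate $\vartheta(k_nx_1+s_n)$ with $\kappa\lesssim1/k_n\leq n^{-1/2}$. By Lemma~\ref{lem:basic}(b), every $\theta$ in the event \eqref{eq:charge} then has $\|\G(\theta)-\G(\theta^*)\|_{L^2}\lesssim n^{-1/2}$. So \eqref{eq:mass} holds for large $n$ with $nr_n^2=N_n$.

By \eqref{eq:few} and Lemma~\ref{lem:bayes}(i),(iii), the posterior concentrates on those $\theta\notin\mathcal B_n(\omega)$ whose prediction error is at most $\delta_n$. They satisfy $\|\theta-\bar\theta\|_{L^2}>2c_*$, and hence $\|\theta-\theta^*\|_{L^2}>c_*$. \qed

\subsection{Proof of Corollary \ref{cor:plain}}

(i) Let $k=q-1$ and $\ell=\lceil n^{1/(2k)}\rceil$, and take the $H_i$ from \eqref{eq:targets}. Suppose that, for each $i$, every coordinate of $\theta_i$ is within $n^{-2}$ of $y\mapsto H_i(y_1)$ on the cube $[-1,1]^d$ or $[-1,1]^w$. By \eqref{eq:markov}, the hidden values then stay in $[-1,1]^w$. By \eqref{eq:comp},
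$$\sup_x\big|\theta(x)-\vartheta_0(\ell^k(x_1-\pi/2))\big|\lesssim\ell^{2k}n^{-2}\lesssim n^{-1}.$$
Put $t=\max\{d,w\}$. By (G1), (G4) and \eqref{eq:markov}, condition \eqref{eq:charge} holds with
$$N_n\lesssim n^{4t/(2\tau-t)}+n^{2\lceil\tau\rceil/k}.$$
Both exponents are smaller than $1/((2d+6)(m+3))$ if first $\tau$ and then $k$ is chosen large.

(ii) Let $\Lambda(y)=2y_+-4(y-\frac12)_+$ be the tent map, and let $\vartheta(s)=\pi^{-1}\dist(s,2\pi\mathbb Z)$. As in \cite{Tel}, the function
$$\Lambda^{\circ k}\big((x_1+1)/2\big)=\vartheta\big(2^{k-1}\pi(x_1+1)\big)$$
is a network with $k$ hidden layers of width $w$, whose $O(k)$ parameters are bounded by $4$. Take $k=\lceil\log_2n\rceil$. Changing each parameter by at most $n^{-D}$ changes the output on $B_1$ by at most $C^kn^{-D}$, where $C=C(w,d)$. This is less than $n^{-1/2}$ if $D$ is large. So \eqref{eq:charge} holds with $N_n\lesssim\log^2n$. \qed

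\section{PDE Results for Darcy's Problem}\label{app:pde}

\subsection{Regularity of the Forward Map}

\begin{lemma}\label{lem:basic}
Fix a Darcy problem. For (a) and (b), it is enough that $g$ is bounded.
\begin{enumerate}[(a)]
\item $\|\G(\theta)\|_\infty+\|\G(\theta)\|_{H^1}$ is bounded uniformly over $\theta\in C(\bar\OO)$.
\item If $\|\theta\|_\infty,\|\theta'\|_\infty\leq R$, then $\|\G(\theta)-\G(\theta')\|_{L^2}\leq C_R\|\theta-\theta'\|_\infty$.
\item Let $\beta\geq2$ be an integer. If $\theta\in C^\beta(\bar\OO)$, $\|\theta\|_\infty\leq R$ and $\|\theta^*\|_{C^\beta}\leq R$, then
$$\|\theta-\theta^*\|_{L^2}\leq C_R\big(1+\|f_\theta\|_{C^\beta}\big)^{2\beta+1}\|\G(\theta)-\G(\theta^*)\|_{L^2}^{\frac{\beta-1}{\beta+1}}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the energy estimate and \cite[Theorem 8.16]{GT}, whose constants involve $f_\theta$ only through its lower bound $K_{\min}$. Part (b) follows from (a) and the energy estimate for
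$$L_{f_\theta}\big(\G(\theta)-\G(\theta')\big)=L_{f_{\theta'}-f_\theta}\G(\theta').$$

For (c), we use the integrating factor argument of \cite{NGW} and keep the boundary term. Let $u=\G(\theta^*)$, which lies in $C^2(\bar\OO)$ by Schauder theory, and let $h=f_\theta-f_{\theta^*}$. Since $f_{\theta^*}\Delta u=g-\nabla f_{\theta^*}\cdot\nabla u$ and $\min g>0$, there are $\mu,c>0$, depending on $R$, such that $\Delta u+\mu|\nabla u|^2\geq c$. The divergence theorem gives
$$2\int_\OO he^{-\mu u}L_hu=\int_\OO h^2e^{-\mu u}\big(\Delta u+\mu|\nabla u|^2\big)+\int_{\partial\OO}h^2\,\partial_{\mathbf n}u.$$
By the maximum principle $u\leq0$, so the outward normal derivative $\partial_{\mathbf n}u$ is non-negative. Hence
$$\|h\|_{L^2}\lesssim\|L_hu\|_{L^2}=\|L_{f_\theta}(u-\G(\theta))\|_{L^2}\lesssim\|f_\theta\|_{C^1}\|u-\G(\theta)\|_{H^2}.$$
Now interpolate $H^2$ between $L^2$ and $H^{\beta+1}$. Apply the bound $\|\G(\theta)\|_{H^{\beta+1}}\lesssim1+\|f_\theta\|_{C^\beta}^{\beta(\beta+1)}$ of \cite[Appendix B]{AD} to both $\theta$ and $\theta^*$. Since $|\theta-\theta^*|\leq e^R|h|$, the claim follows.
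\end{proof}

\subsection{Homogenisation of Laminates}

The next lemma is the classical corrector estimate \cite{BLP}, in a form that does not require periodicity.

\begin{lemma}\label{lem:hom}
Let $u\in C^3(\bar\OO)$ vanish on $\partial\OO$, and let $g=L_Au$. Let $\theta=\theta(x_1)$ be continuous on $[-1,1]$, with $\|\theta\|_\infty\leq R$. Suppose that the functions
$$P(x_1)=\int_0^{x_1}\Big(\frac{\fh}{f_\theta}-1\Big),\qquad B(x_1)=\int_0^{x_1}(f_\theta-\fa)$$
are bounded by $\kappa$ on $[-1,1]$. Then $\|\G(\theta)-u\|_{L^2}\leq C_R\,\kappa\|u\|_{C^3}$.
\end{lemma}

\begin{proof}
Write $f=f_\theta$, and let $\nabla'$ and $\Delta'$ act on $x_2,\dots,x_d$. Put $v=u+P\,\partial_1u$. Since $f(1+P')=\fh$ and $f=\fa+B'$,
$$f\nabla v=A\nabla u+B'\,(0,\nabla'u)+fP\,\nabla\partial_1u.$$
Taking the divergence in the sense of distributions gives
$$L_fv-g=\partial_1(B\Delta'u)-B\,\partial_1\Delta'u+\nabla\cdot(fP\,\nabla\partial_1u).$$
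The right-hand side has $H^{-1}$-norm $O(\kappa\|u\|_{C^3})$.

Write $v-\G(\theta)=w_1+w_2$, where $w_1\in H_0^1$ solves $L_fw_1=L_fv-g$. The energy estimate gives $\|w_1\|_{H^1}\lesssim\kappa\|u\|_{C^3}$. The function $w_2$ solves $L_fw_2=0$ with boundary values $P\,\partial_1u$, so $\|w_2\|_\infty\leq\kappa\|u\|_{C^1}$ by the weak maximum principle. Finally, $\|v-u\|_\infty\leq\kappa\|u\|_{C^1}$.
\end{proof}

\subsection{Mimicked Parameters}\label{app:mimic}

We first solve $L_fu=L_Au$ for $f$ by the method of characteristics, as in \cite{Richter,BMT}.

\begin{lemma}\label{lem:transport}
Let $1\leq m\leq\infty$. Let $u\in C^{m+2}(\bar B_1)$ vanish on $\partial B_1$ and have positive definite Hessian on $\bar B_1$. Put $g=L_Au$, which is positive, and let $X_t$ be the flow of $-\nabla u$. Then
\begin{equation}\label{eq:flow}
f(x)=\int_0^\infty g(X_tx)\exp\Big\{-\int_0^t\Delta u(X_sx)\ud s\Big\}\ud t
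\end{equation}
belongs to $C^m(\bar B_1)$, solves $L_fu=g$, and satisfies
$$\fh\leq\min(g/\Delta u)\leq f\leq\max(g/\Delta u)\leq\fa.$$
In particular, $\theta^*=\log(f-K_{\min})$ lies in $C^m(\bar B_1)$, and $\G(\theta^*)=u$ for the source $g$.
\end{lemma}

\begin{proof}
The field $-\nabla u$ points inwards on $\partial B_1$, so $X_t$ maps $\bar B_1$ into itself for $t\geq0$. Let $\nabla^2u\geq cI$ with $c>0$. The Jacobian of $X_t$ solves $\dot V=-\nabla^2u(X_t)V$, so its norm is at most $e^{-ct}$. Each higher derivative of order at most $m$ solves the same equation with a forcing term built from lower derivatives. By induction, these derivatives are bounded uniformly in $t$. Hence the derivatives of order $j\leq m$ of the integrand in \eqref{eq:flow} are $O((1+t)^je^{-ct})$, and $f\in C^m$.

The part of the integral over $[\tau,\infty)$ equals $f(X_\tau x)\exp\{-\int_0^\tau\Delta u(X_sx)\ud s\}$. Differentiating at $\tau=0$ gives $\nabla f\cdot\nabla u+f\Delta u=g$. If $g$ is replaced by $\Delta u$, the integral in \eqref{eq:flow} equals one, so $f(x)$ is an average of values of $g/\Delta u$. This ratio lies in $[\fh,\fa]$ because every $\partial_i^2u$ is positive.
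\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mimic}]
(i) Put $f=f_{s\theta_1}$. Then $f-\bar f$ is supported in $B_{1/2}$ and is $O(s)$ in every $C^j$-norm. For small $s$, both $f-\fh$ and $\fa-f$ are bounded below by a positive constant. Consider the equation
$$\partial_1\big((f-\fh)\partial_1w\big)-\sum_{i\geq2}\partial_i\big((\fa-f)\partial_iw\big)=-2\nabla\cdot\big((f-\bar f)x\big)$$
on $[-1,1]\times\R^{d-1}$, with zero Cauchy data on $\{x_1=-1\}$. This is a linear wave equation with smooth coefficients and a smooth, compactly supported right-hand side. By the existence theorem and energy estimates for such equations \cite[Chapter I]{Sogge}, it has a smooth solution with $\|w\|_{C^2([-1,1]^d)}=O(s)$.

Let $v=|x|^2+w$. The left-hand side of the wave equation is $(L_f-L_A)w$. Since $\tr A=d\bar f$, we also have $(L_f-L_A)|x|^2=2\nabla\cdot((f-\bar f)x)$. Hence $L_fv=L_Av$. For small $s$, the function $v$ has positive definite Hessian on the cube, exceeds $1/2$ on the boundary of the cube, and is below $1/2$ on $\bar B_{1/2}$. So
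$$\OO=\{x\in(-1,1)^d:v(x)<1/2\}$$
is a smooth convex domain containing $\bar B_{1/2}$. The source $g=L_Av=2d\bar f+O(s)$ is smooth and positive. In this Darcy problem $\G(s\theta_1)=v-1/2$, so $s\theta_1$ is mimicked by $\vartheta_0$. Every element of $\V$ is annihilated by $\partial_1\partial_2$, whereas no non-zero element of $C_c^\infty$ is. So $s\theta_1\notin\V$.

(ii) By Schauder theory, $g\mapsto u$ is continuous on $C^\infty(\bar B_1)$, so $\mathcal U$ is open. For constant $g>0$, the solution $u$ is a positive multiple of $|x|^2-1$, so $g\in\mathcal U$. For each $g\in\mathcal U$, Lemma~\ref{lem:transport} gives a smooth mimicked $\theta^*$, and $\theta^*\in\V$ if and only if $f\in\V$. By \eqref{eq:flow} and dominated convergence, $f$ depends continuously on $g$ as an element of $L^2$. Since $\V$ is closed, the set of $g\in\mathcal U$ with $f\notin\V$ is open.

To prove that it is dense, let $g\in\mathcal U$ have $f\in\V$. Put $r=0.9$ and $c=\max_{\bar B_r}u<0$. The open set
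$$U=\{x\in B_1\cap(-r,r)^d:u(x)>c\}$$
is non-empty, since it contains the points of $B_1$ near $d^{-1/2}(1,\dots,1)$. The matrix $A$ is not a multiple of the identity, so there is $\phi\in C_c^\infty(U)$ with $(L_A-L_f)\phi\neq0$.

For small $s\neq0$ the source $g+sL_A\phi$ lies in $\mathcal U$, with solution $u+s\phi$. Let $f_s$ be the corresponding function \eqref{eq:flow}. Trajectories starting in $B_r$ stay in $\{u\leq c\}$, so $f_s=f$ on $B_r$. Suppose that $f_s\in\V$. If $f$ and $f_s$ depend on the same coordinate, they agree on $B_1\cap(-r,r)^d$. If they depend on different coordinates, they equal the same constant on this set. In both cases $f_s=f$ on $U$. Subtracting the two equations on $U$ gives $s(L_A-L_f)\phi=0$, a contradiction. So $f_s\notin\V$ for all small $s\neq0$.
\end{proof}

\end{document}
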